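# A tight SETH bound for min-max regret independent-set problems on interval graphs with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the min-max regret independent-set problem on an interval graph with $n$ vertices when the scenario set is a Cartesian product and all weights lie in $\{0,\ldots,k\}$. For every fixed $k\ge3$ and $\varepsilon>0$, we prove that the problem cannot be solved in time $O(n^{k-1-\varepsilon})$ unless the Strong Exponential Time Hypothesis (SETH) fails, even if all intervals have the same length. We match this bound with an algorithm for all interval graphs that runs in time $O(n^{k-1}\log^{2k+2}n)$. When $k$ is part of the input, our reduction shows that the problem on unit interval graphs is strongly NP-hard, and W[1]-hard with parameter $k$. On chordal graphs, the problem is NP-hard already for $k=1$.

**Keywords:** min-max regret; computational complexity; interval graphs; independent set; dynamic programming.

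## 1 Introduction

Choosing non-overlapping time slots of largest total value is a maximum weighted independent-set problem on an interval graph. The values often have to be estimated, as in the selection of television slots for an advertisement [15]. If each value varies in its own range, independently of the others, the scenarios form a Cartesian product. The *min-max regret criterion* then asks for a selection whose largest shortfall from the best selection in hindsight is as small as possible.

Our starting point is the article by Talla Nobibon and Leus [16]. They give a pseudo-polynomial algorithm for a constant number of scenarios. For a Cartesian product, they reduce the scenario set to its at most $2^n$ extreme members and leave the complexity open. Kasperski and Zieliński [11] prove this case NP-hard by a reduction from the partition problem and show that it is approximable within a factor of 2. They ask whether it is strongly NP-hard, or whether it has a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS). Their recent inapproximability results [12] concern other problems, namely linear programming, assignment and spanning trees.

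We determine, under SETH, how the running time must depend on the largest weight $k$. For each fixed $k\geq3$ the problem is polynomial, and the best exponent of $n$ is $k-1$. The lower bound holds for slots of equal length. The same reduction answers the question of [11] on strong NP-hardness, already for unit interval graphs. To our knowledge, neither a polynomial algorithm for each fixed $k$ nor a lower bound in terms of $k$ was known.

The shortest-path problem behaves differently: its min-max regret version is NP-hard even when all cost bounds are 0 or 1 [1]. The arcs of an acyclic network can be encoded as intervals, but the natural encoding uses unequal lengths and weights that grow with the network. Our problem is also related to vertex deletion. If every weight ranges over $\{0,1\}$, it amounts to partitioning the graph into one independent set and as few cliques as possible, which is polynomial on chordal graphs [8]. Deleting a given number of vertices to minimize the unweighted independence number is polynomial on interval graphs [9] and NP-hard on chordal graphs [13].

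Two of the ideas that we use come from earlier work. Splitting the variables of a formula into groups is standard in lower bounds based on SETH [14]. Dynamic programs for regret problems that store several values of the best alternative solution appear, for instance, in [5].

Section 2 fixes the notation. We prove the lower bounds in Section 3 and develop the matching algorithm in Section 4. Section 5 summarizes the results.

## 2 Definitions and problem statement

An interval graph $G$ is given by closed intervals $I_i=[a_i,b_i]$, $i=1,\ldots,n$, with distinct endpoints. Two vertices are adjacent when their intervals intersect, and we identify a vertex with its interval. If all intervals have the same length, $G$ is a *unit interval graph*. We write $K$ for the family of independent sets. For a weight vector $w$, let $w(X)=\sum_{i\in X}w_i$ and $F^*(w)=\max_{X\in K}w(X)$.

Each vertex $i$ has a finite non-empty set $W_i$ of non-negative integer weights, with minimum $L_i$ and maximum $U_i\le k$. Throughout the paper, the scenario set is $S=\prod_i W_i$. We keep the name used in [16] for the problem

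$$\text{(ReRMWIS)}\qquad Z^*=\min_{X\in K}Z(X),\qquad\text{where } Z(X)=\max_{w\in S}\,\{F^*(w)-w(X)\}.$$

Let $w^X$ be the scenario with weight $L_i$ for $i\in X$ and $U_i$ for $i\notin X$. For every $Y\in K$, this scenario maximizes $w(Y)-w(X)=w(Y\setminus X)-w(X\setminus Y)$. This gives the known formula [11, 16]

$$Z(X)=F^*(w^X)-L(X).\tag{1}$$

Our reductions start from the *satisfiability problem* (SAT), which is NP-hard [7]:

> **Instance:** A formula $\Phi$ in conjunctive normal form with $\nu$ variables and $m$ clauses.
> **Question:** Does some truth assignment satisfy all clauses of $\Phi$?

SETH [10] implies that there is no $\delta>0$ for which SAT can be solved in time $2^{(1-\delta)\nu}(\nu+m)^{O(1)}$. This is the only consequence of SETH that we use.

## 3 Lower bounds

All our lower bounds for interval graphs follow from one reduction.

**Proposition 1.** *Let $k\ge2$ and $h\ge1$, and let $\Phi$ have $(k-1)h$ variables and $m$ clauses. In time $2^h(k+h+m)^{O(1)}$ one can build an instance of ReRMWIS on a unit interval graph, with $W_i=\{0,U_i\}$ and $U_i\le k$ for all $i$, and an integer $\theta\le(k+h+m)^{O(1)}$, such that $Z^*\le\theta$ if and only if $\Phi$ is satisfiable.*

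We first translate $\Phi$ into a one-player game with $k$ counters, and then represent the game by intervals. Name the variables $z_{je}$, with $1\le j\le k-1$ and $0\le e\le h-1$. Those with first index $j$ form *group* $j$. Put $M=m+1$ and define the *targets*

$$N_j=M2^h\quad(j<k),\qquad N_k=(k-1)M2^h.$$

The game has $T=2(k-1)(h+M)$ rounds, and round $t$ has a *size* $q_t$. The rounds come in three phases.

1. For $e=h-1,\ldots,0$, in this order, there are $k-1$ rounds of size $M2^e$.
2. There are $2(k-1)M$ rounds of size 1. The first $m$ of them are *clause rounds*, one for each clause.
3. For $e=0,\ldots,h-1$, in this order, there are $k-1$ rounds of size $M2^e$.

Every size divides every target, and

$$\sum_{t=1}^Tq_t=2(k-1)M2^h=\sum_{j=1}^kN_j.\tag{2}$$

Let $y$ be a multiple of $q_t$ in $[0,N_j]$. If $t$ is not a clause round, the triple $(t,j,y)$ is *open* when $y<N_j$. For a clause round we require in addition that $j<k$, and that some literal of the clause is true when each $z_{je}$ is set to the binary digit of $\lfloor y/M\rfloor$ with place value $2^e$.

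The counters $y_1,\ldots,y_k$ start at 0. In round $t$, every counter is first rounded down to a multiple of $q_t$. The player then either passes or adds $q_t$ to one counter $y_j$ for which $(t,j,y_j)$ is open. No counter can exceed its target. The player *wins* if all counters equal their targets after round $T$.

**Lemma 1.** *The player can win if and only if $\Phi$ is satisfiable.*

**Proof:** Suppose first that the player wins. By (2), the player never passes. After phase 1 all counters are multiples of $M$. The clause rounds add only $m<M$ in total, so no value $\lfloor y_j/M\rfloor$ changes during these rounds. For each $j<k$, assign the lowest $h$ binary digits of this value to group $j$. Each clause round uses an open triple, so this assignment satisfies every clause.

Conversely, let $z$ be a satisfying assignment. The player proceeds as follows.

- In phase 1, the $j$-th round of size $M2^e$ is given to counter $j$ if $z_{je}=1$, and to counter $k$ otherwise.
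- Each clause round is given to a counter whose group satisfies the clause. The other rounds of phase 2 are distributed so that, over this phase, each counter $j<k$ receives $M$ and counter $k$ receives $(k-1)M$.
- In phase 3, the $j$-th round of size $M2^e$ is given to counter $j$ if $z_{je}=0$, and to counter $k$ otherwise.

Rounding has no effect in phases 1 and 2, where each size divides the earlier ones. By induction on $e$, the counters just before the rounds of size $M2^e$ in phase 3 are

$$y_j=M\Big(2^e+\sum_{d\ge e}z_{jd}2^d\Big)\quad(j<k),\qquad y_k=M\sum_{j<k}\Big(2^e+\sum_{d\ge e}(1-z_{jd})2^d\Big).$$

Indeed, these numbers are multiples of $M2^e$, so rounding again has no effect, and the next $k-1$ moves produce the same expressions with $e+1$ in place of $e$. For $e=h$ the expressions equal the targets. The counters never decrease, so every move starts below the target. During the clause rounds, $\lfloor y_j/M\rfloor=\sum_e z_{je}2^e$ for $j<k$. Hence all moves use open triples. □

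**Proof of Proposition 1:** Let $D=2N_k$ and $\Lambda=(k+1)D$. Each vertex has a *layer* $\ell\in\{0,\ldots,2T+1\}$ and an integer *offset* $x\in[0,\Lambda-1]$. Its interval is

$$\left[\ell\Lambda+x,\ (\ell+1)\Lambda+x-\tfrac12\right].$$

All intervals have the same length. Shifting them by distinct amounts in $[0,\frac14)$ makes the endpoints distinct without changing the graph. Each layer is a clique, and layers whose indices differ by at least 2 have no edge between them. A vertex with offset $x$ and a vertex of the next layer with offset $x'$ are non-adjacent exactly when $x'\ge x$.

Put $o_t=0$ in phases 1 and 2, and $o_t=q_t-1$ in phase 3. For each $j\in\{1,\ldots,k\}$ we create the following vertices, which form *track* $j$.

- Layer 0 has two vertices with offset $jD$ and upper weight $j$.
- For each round $t$ and each multiple $y$ of $q_t$ in $[0,N_j]$, layers $2t-1$ and $2t$ have vertices with *label* $y$, offset $jD+y+o_t$ and upper weight $k$. Layer $2t$ has two such vertices. Layer $2t-1$ has one, called a *single* vertex, if $(t,j,y)$ is open, and two otherwise.
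- Layer $2T+1$ has two vertices with offset $jD+N_j-1$ and upper weight $k+1-j$.

All lower weights are 0, and $\theta=(2T+1)k$. There are $O(TkM2^h)$ vertices, and the construction takes the stated time. The offsets of track $j$ lie in $[jD,(j+1)D-1]$.

By (1), $Z(X)$ is the largest upper weight of an independent set in $G-X$. An independent set that misses a layer weighs at most $\theta$. One that meets every layer has non-decreasing offsets. It therefore starts in some track $j$, ends in a track $j'\ge j$, and weighs $\theta+1-(j'-j)$. Call an independent set that meets every layer and stays in track $j$ a *$j$-chain*. We have shown that

$$Z(X)\le\theta\iff G-X\text{ has no }j\text{-chain for any }j.\tag{3}$$

Every $X\in K$ defines a play of the game. In round $t$, after rounding, the player increases $y_j$ if $X$ contains a single vertex of layer $2t-1$ and track $j$ with label $y_j$. There is at most one such $j$, because a layer is a clique. If there is none, the player passes. Every play arises from some $X\in K$, since the single vertices corresponding to its moves lie in distinct odd layers.

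Fix $X$ and $j$. Starting in layer 0, choose in each layer a vertex of track $j$ outside $X$, with the smallest offset that is at least the previous one. We claim that the labels chosen in layers $2t-1$ and $2t$ both equal the value of $y_j$ after round $t$.

We use induction on $t$. For $t=1$ every label is compatible with layer 0. For $t>1$, let $y$ be the label chosen in layer $2t-2$. A label $y'$ of layer $2t-1$ is compatible with it when $y'+o_t\ge y+o_{t-1}$. In phases 1 and 2 this reads $y'\ge y$, and $q_t$ divides $y$. In phase 3 it reads $y'+q_t\ge y+q_{t-1}$, which is equivalent to $y'+q_t>y$ because $q_{t-1}$ divides $y$, $y'$ and $q_t$. In every case, the smallest compatible label is the value of the counter after rounding.

This label is unavailable exactly when it belongs to a single vertex in $X$, that is, when the player increases $y_j$. The next label then exists, because the triple is open. It is available, because $X$ has no other vertex in this layer. In layer $2t$ all labels are available, so the label does not change. This proves the claim.

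In each layer, the chosen offset is at most that of any $j$-chain in $G-X$. Such a chain therefore exists if and only if the final counter satisfies $y_j+q_T-1\le N_j-1$, that is, $y_j<N_j$. By (3), $Z(X)\le\theta$ if and only if the play defined by $X$ wins. Lemma 1 completes the proof. □

**Corollary 1.** *The following statements hold for ReRMWIS on unit interval graphs, even if $L_i=0$ for all $i$.*

*(a) For every fixed $k\ge3$ and $\varepsilon>0$, no algorithm solves the instances with weights at most $k$ in time $O(n^{k-1-\varepsilon})$, unless SETH fails.*

*(b) When $k$ is part of the input, the problem is strongly NP-hard, and it has no FPTAS unless P = NP.*

*(c) The problem is W[1]-hard with parameter $k$.*

**Proof:** By (1), the maximum regret of a given solution is obtained from one deterministic problem, in time $O(n\log n)$.

(a) We may assume $\varepsilon<1$. Take $h=\lceil\nu/(k-1)\rceil$, adding unused variables if necessary. Then $n\le2^{\nu/(k-1)}(\nu+m)^{O(1)}$, and the supposed algorithm decides SAT in time $2^{(1-\varepsilon/(k-1))\nu}(\nu+m)^{O(1)}$.

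(b) Take $h=1$ and $k=\nu+1$. The size of the instance and all its numbers are polynomially bounded. An approximation within the factor $1+1/(\theta+1)$ decides whether $Z^*\le\theta$.

(c) Deciding whether a graph has a clique of size $k-1$ is W[1]-hard with parameter $k$ [4]. Add isolated vertices until the number of vertices is the next power of two, $2^h$, and let each group of variables encode a vertex. For every two groups and every ordered pair of equal or non-adjacent vertices, write one clause that forbids these groups to encode this pair. The formula is satisfiable exactly when the clique exists. It has at most $k^24^h$ clauses, so Proposition 1 gives a polynomial reduction with weights at most $k$. □

Section 4 shows that the problem on interval graphs is polynomial for fixed $k$. The next result shows that this does not extend to chordal graphs unless P = NP. A graph is *chordal* if its vertices can be ordered so that the later neighbors of each vertex form a clique.

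**Proposition 2.** *On chordal graphs, ReRMWIS is NP-hard even when $k=1$.*

**Proof:** We reduce from SAT. For each variable, take a path on four vertices whose ends represent its two literals. Add two *spare* vertices that form a clique with the two *inner* vertices of the path. For each clause, take two vertices, each adjacent to the literals of the clause and to both inner vertices of every variable in the clause. All clause vertices form one clique. The order "spare, literal, inner, clause" shows that the graph is chordal. Let $W_i=\{1\}$ for inner vertices and $W_i=\{0,1\}$ for all others.

Let $X\in K$, and let $\lambda$ be the number of literal vertices outside $X$. These vertices, together with one spare vertex outside $X$ per variable, form an independent set of $w^X$-weight $\lambda+\nu$. The non-literal vertices are covered by $\nu+1$ cliques. Hence $F^*(w^X)=\lambda+\nu+\delta$, where $\delta=1$ if some clause has all its literals in $X$, and $\delta=0$ otherwise. Formula (1) holds for any graph and gives $Z(X)=3\nu-\pi+\delta$, where $\pi\le2\nu$ is the number of path vertices in $X$.

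If $Z(X)\le\nu$, then $\delta=0$ and $X$ has two vertices on each path, at least one of which is a literal. The literals outside $X$ are then consistent and satisfy $\Phi$. Conversely, given a satisfying assignment, take from each path the false literal and the inner vertex not adjacent to it. The resulting set has $Z(X)=\nu$. □

## 4 A matching algorithm

The exponent in Corollary 1(a) is attained on all interval graphs, with arbitrary lower weights.

**Proposition 3.** *For every fixed $k\ge3$, ReRMWIS on interval graphs with weights at most $k$ can be solved in time $O(n^{k-1}\log^{2k+2}n)$.*

The algorithm is a dynamic program whose states consist of a vertex, a value and $k$ points in time. We show that a constant number of values per vertex suffices, that the vertex and the first point have only $O(n)$ relevant combinations, and that the last point can be optimized. This leaves $O(n^{k-1})$ states. Range searching then handles each state in polylogarithmic time. In this section, implicit constants depend on $k$.

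We begin with two simplifications. Vertices with $U_i=0$ affect no regret and are deleted. Next, call a segment of the line *clean* if the intervals contained in it are pairwise disjoint and all have $L_i=0$.

**Lemma 2.** *Suppose that a clean segment contains exactly $6k+3$ intervals, and let $j$ be the middle one. If $X$ is optimal for $G-j$, then $X\cup\{j\}$ is independent and optimal for $G$.*

**Proof:** Assume that $X$ contains a neighbor $i$ of $j$. Since $I_i$ is not contained in the segment, it contains the set $R$ of the $3k+1$ intervals on one side of $j$. In $G-j$, the set $X'=(X\setminus\{i\})\cup R$ is independent, and $L(X')\ge L(X)-k$.

Let $J$ be the smallest segment containing the intervals of $R$. It contains no other interval. Let $Y$ attain $F^*(w^{X'})$ in $G-j$. Apart from members of $R$, which have $w^{X'}$-weight 0, at most two members of $Y$ meet $J$. Replace all members of $Y$ that meet $J$ by $R$. The result is independent. The two scenarios agree on intervals that miss $J$, and $w^X(R)\ge3k+1$ because $R\cap X=\emptyset$. Hence

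$$F^*(w^X)\ge F^*(w^{X'})-2k+(3k+1).$$

By (1), $Z(X')<Z(X)$ in $G-j$, a contradiction.

Thus $X\cup\{j\}$ is independent. Since $L_j=0$, formula (1) shows that its maximum regret in $G$ equals that of $X$ in $G-j$. It also shows that the maximum regret of any $Y\in K$ in $G$ is at least that of $Y\setminus\{j\}$ in $G-j$. □

One sweep finds such a segment, if there is one, in time $O(n)$. It moves a point $s$ from right to left and maintains the $6k+3$ intervals that end first among those with $a_i\ge s$. After $O(n^2)$ time we may therefore assume that

$$\text{every clean segment contains at most }6k+2\text{ intervals.}\tag{4}$$

We renumber the endpoints as $1,\ldots,2n$ and call the integers $0,\ldots,2n$ *times*.

For $B\in K$, let $\operatorname{end}(B)$ be its largest right endpoint, with $\operatorname{end}(\emptyset)=0$. We use two non-decreasing value functions.

- $f_B(s)$ is the largest $w^B$-weight of an independent set of intervals contained in $[0,s]$.
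- $g_B(s)$ is the largest $L$-weight of such a set that includes $B$. It equals $-\infty$ if $s<\operatorname{end}(B)$.

Let $c(B)=f_B(2n)-g_B(2n)$. If $X\supseteq B$ attains $g_B(2n)$, then $w^X\le w^B$, and so $Z(X)\le c(B)$. Moreover, $c(X)\le Z(X)$ for every $X\in K$. It follows that $\min_Bc(B)=Z^*$, and that a minimizer $B$ yields an optimal solution $X$.

For times $p\le t\le s$, let $H_w(p,t,s)$ be the largest $w$-weight of an independent set of intervals with $a_i>p$ and $t<b_i\le s$. This function is non-increasing in $p$. At most one member of such a set contains $t$, so

$$H_w(0,t,s)\le H_w(t,t,s)+k.\tag{5}$$

For $0\le p\le t$, define the truncations $f_B^t(p)=\max\{f_B(p),f_B(t)-k\}$ and, if $\operatorname{end}(B)\le t$, $g_B^t(p)=\max\{g_B(p),g_B(t)-k\}$. For $s\geq t$ we have

$$f_B(s)=\max_{0\le p\le t}\{f_B^t(p)+H_{w^B}(p,t,s)\},\tag{6}$$

$$g_B(s)=\max_{0\le p\le t}\{g_B^t(p)+H_L(p,t,s)\}\qquad\text{if }\operatorname{end}(B)\le t.\tag{7}$$

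Without truncation, these identities follow by splitting an independent set into the intervals that end by time $t$ and the others. By (5), a term raised by truncation remains at most the term for $p=t$. When $\operatorname{end}(B)\le t$, we can replace $H_{w^B}$ by $H_U$ in (6).

For an integer $r$ and times $p_1,\ldots,p_k\le t$, define the function

$$\langle r;p_1,\ldots,p_k\rangle(s)=r-|\{\ell:p_\ell>s\}|\qquad(0\le s\le t).$$

Every non-decreasing integer function $\psi$ on $\{0,\ldots,t\}$ with $\psi(t)-\psi(0)\le k$ has this form, with $r=\psi(t)$ and *breakpoints* $p_\ell=\min\{s:\psi(s)>r-\ell\}$. For $\operatorname{end}(B)\le t$, this applies to $f_B^t$, to $g_B^t$, and to the *profile*

$$\varphi_B^t(s)=f_B^t(s)-g_B(t).$$

Finally, let $P_j$ be the set of times $p<a_j$ for which at most $6k+2$ intervals $i$ satisfy $a_i>p$, $b_i<b_j$ and $U_i=U_j$. A given time belongs to $P_j$ for at most $6k+3$ vertices $j$ of each upper weight. Therefore

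$$\sum_j|P_j|=O(n).\tag{8}$$

**Lemma 3.** *Let $C\in K$ have leftmost interval $j$, let $t=a_j$, and let $B,B'\in K$ end before $t$.*

*(a) If $\varphi_{B'}^t\le\varphi_B^t$ pointwise, then $c(B'\cup C)\le c(B\cup C)$.*

*(b) If the breakpoint $p_1$ of $\varphi_B^t$ is not in $P_j$, then $c(B\cup(C\setminus\{j\}))\le c(B\cup C)$.*

**Proof:** (a) An independent set containing $j$ splits at $t$. Hence $g_{B\cup C}(2n)=g_B(t)+\gamma_C$, where $\gamma_C$ does not depend on $B$. Also, $f_{B\cup C}=f_B$ up to time $t$, and $w^{B\cup C}=w^C$ on intervals that end after $t$. The claim follows because (6) gives

$$c(B\cup C)=\max_{0\le p\le t}\{\varphi_B^t(p)+H_{w^C}(p,t,2n)\}-\gamma_C.$$

(b) The time $p_1$ is the first at which $f_B$ reaches $f_B(t)$, and $p_1<t$ because no interval ends at $t$. Every interval $i$ contained in $[p_1+1,t]$ has $w_i^B=0$, since otherwise $f_B(t)>f_B(p_1)$. As $U_i\ge1$, this means that $i\in B$ and $L_i=0$. The segment is thus clean. By (4) and $p_1\notin P_j$, there is an interval $i$ with

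$$a_i>p_1,\qquad t<b_i<b_j,\qquad U_i=U_j.$$

Its right endpoint shows that $i\notin B\cup C$.

Let $w=w^{B\cup C}$, and let $w'$ be obtained from $w$ by raising the weight of $j$ to $U_j$. Consider $Y\in K$ with $j\in Y$. The vertex $j$ and the members of $Y$ to its left have total $w'$-weight at most $f_B(t)+U_j$. Replace them by $i$ and a set attaining $f_B(p_1)$. The result is independent and has $w$-weight at least $w'(Y)$. Hence $F^*(w')\le F^*(w)$. Removing $j$ from $B\cup C$ therefore does not increase the first term of $c$, and it cannot decrease the subtracted term. □

The algorithm maintains a family $\mathcal F\subseteq K$. The operation $\mathrm{Query}(t;r;p_1,\ldots,p_k)$ returns a set $B\in\mathcal F$ with $\operatorname{end}(B)<t$ and $\varphi_B^t\le\langle r;p_1,\ldots,p_k\rangle$, and fails if there is none.

**Algorithm 1** Dynamic program for ReRMWIS with weights at most $k$

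1. Set $\mathcal F=\{\emptyset\}$.
2. For each vertex $j$, in increasing order of $a_j$, put $t=a_j$ and do the following.
   - (i) Find the least integer $\rho$ for which $\mathrm{Query}(t;\rho;0,\ldots,0)$ returns a set $B$. Add $B\cup\{j\}$ to $\mathcal F$.
   - (ii) For all $r\in\{\rho,\ldots,\rho+k-1\}$, $p_1\in P_j$ and $p_2,\ldots,p_{k-1}\in\{0,\ldots,t\}$, find the largest time $p_k\le t$ for which $\mathrm{Query}(t;r;p_1,\ldots,p_k)$ returns a set $B$. If there is one, add $B\cup\{j\}$ to $\mathcal F$.
3. Choose $B\in\mathcal F$ with minimum $c(B)$, and return a set attaining $g_B(2n)$.

**Lemma 4.** *Algorithm 1 returns an optimal solution.*

**Proof:** Consider the pairs $(B,C)$ such that $B$ belongs to the final family $\mathcal F$, all intervals of $C\in K$ start after $\operatorname{end}(B)$, and $c(B\cup C)=Z^*$. There is such a pair with $B=\emptyset$. Choose one with $|C|$ minimum. It suffices to show that $C=\emptyset$.

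Otherwise, let $j$ be the leftmost interval of $C$ and let $t=a_j$. The set $B$ is empty or was added when its rightmost interval was processed, so it is in $\mathcal F$ when $j$ is processed. Write $\varphi_B^t=\langle r;p_1,\ldots,p_k\rangle$ in terms of its breakpoints. Then $r\ge\rho$. By Lemma 3(b) and the minimality of $|C|$, we have $p_1\in P_j$.

If $r\ge\rho+k$, the set $B'$ found in step (i) satisfies $\varphi_{B'}^t\le\rho\le r-k\le\varphi_B^t$. If $r<\rho+k$, step (ii) examines $r,p_1,\ldots,p_{k-1}$ and finds a last coordinate that is at least $p_k$. The returned set $B'$ again satisfies $\varphi_{B'}^t\le\varphi_B^t$. In both cases, Lemma 3(a) shows that $(B'\cup\{j\},C\setminus\{j\})$ is one of our pairs. This contradicts the choice of $C$. □

**Proof of Proposition 3:** It remains to bound the running time. By (8), the algorithm adds $O(n^{k-1})$ sets. Success of a query is monotone in $r$ and in $p_k$, and $0\le\rho\le kn$. With binary search, the algorithm therefore makes $O(n^{k-1}\log n)$ queries.

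*Tables.* For $w\in\{L,U\}$ we tabulate $A_w(p,s)=H_w(p,p,s)$ and

$$\beta_w(p,t,u)=\min\{b_i: a_i>p,\ b_i>t,\ w_i=u\}\qquad(0\le u\le k),$$

with $\min\emptyset=\infty$. For each $p$, a linear sweep fills each table, so the total time is $O(n^2)$. Distinguishing cases by the weight of the leftmost interval shows that $H_w(p,t,s)$ is the maximum of 0 and the numbers $u+A_w(\beta_w(p,t,u),s)$ with $\beta_w(p,t,u)\le s$. It can thus be evaluated in constant time.

*Stored sets.* We store a set $B$ as its rightmost interval and a pointer to the rest, together with $e=\operatorname{end}(B)$, $f_B(e)$, $g_B(e)$ and the breakpoints of $f_B^e$. In (6) with $t=e$, the maximum is attained at 0 or at a breakpoint, because $H_U$ is non-increasing in $p$. Also, $g_B(s)=g_B(e)+A_L(e,s)$. So $f_B(s)$ and $g_B(s)$ are available in constant time for $s\ge e$. Since

$$f_B^t(s)=\max\{f_B^\tau(s),f_B(t)-k\}\qquad(s\le\tau\le t),\tag{9}$$

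the same is true of every value of $f_B^t$ and $g_B^t$ for $t\ge e$. Their breakpoints are found in time $O(\log n)$. The data for $B'=B\cup\{j\}$ also take time $O(\log n)$, because $f_{B'}=f_B$ before $b_j$ and

$$f_{B'}(b_j)=\max\{f_B(b_j-1),f_B(a_j)+L_j\},\qquad g_{B'}(b_j)=g_B(a_j)+L_j.$$

*Search structure.* We use the following standard fact about range trees [2, 3, 6]. Given $N$ points with numerical keys in a fixed dimension $d$, one can build in time $O(N\log^dN)$ a structure that returns, in time $O(\log^dN)$, a point of minimum key in any axis-parallel box or reports that the box is empty.

Take a balanced binary tree whose leaves are the times, in order. For an internal node $v$, let $\tau$ be the last time in its left subtree, and let $\mathcal F_v$ consist of the sets $B\in\mathcal F$ with $\operatorname{end}(B)$ in that subtree. Each set belongs to $O(\log n)$ of these families. The sets with $\operatorname{end}(B)<t$ are exactly those in the $O(\log n)$ families $\mathcal F_v$ for which $t$ lies in the right subtree of $v$.

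When a query first needs $\mathcal F_v$, this family is complete, since all sets added afterwards end after $t>\tau$. We then build a range tree for it. The point of $B$ consists of the $2k$ breakpoints of $f_B^\tau$ and $g_B^\tau$, and its key is $\kappa(B)=f_B(\tau)-g_B(\tau)$.

*Answering a query within $\mathcal F_v$.* Profiles are non-decreasing. It is therefore enough to check $\varphi_B^t\le\langle r;p_1,\ldots,p_k\rangle$ at the *test times*, namely $t$ and the times $p_\ell-1$ with $p_\ell\ge1$.

Consider the function $H_L(\cdot,\tau,t)$ and the functions $H_U(\cdot,\tau,s)$ for the test times $s>\tau$. By (5), each has at most $k+1$ constant pieces on $\{0,\ldots,\tau\}$. Let $Q$ consist of the last time of each piece and of the test times $s\le\tau$. The set $Q$ has constant size, does not depend on $B$, and is found by binary search.

Apply (6) and (7) with the split at $\tau$ to compute $g_B(t)$ and the values $f_B(s)$ at the test times $s>\tau$. Since $f_B^\tau$ and $g_B^\tau$ are non-decreasing, all these maxima are attained in $Q$. Together with (9), this shows that at each test time $s$, the number $\varphi_B^t(s)-\kappa(B)$ is determined by the restrictions to $Q$ of $f_B^\tau-f_B(\tau)$ and $g_B^\tau-g_B(\tau)$. These restrictions depend only on which coordinates of the point of $B$ exceed which members of $Q$.

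The members of $Q$ thus divide the space of points into at most $(|Q|+1)^{2k}=O(1)$ boxes. Within one box, $\varphi_B^t(s)-\kappa(B)$ is independent of $B$ at every test time. If any set in a box answers the query, then so does a set of minimum key in that box. We retrieve one such set per box and test it directly.

A query therefore takes time $O(\log^{2k+1}n)$, and all range trees together are built in time $O(n^{k-1}\log^{2k+1}n)$. The total time is $O(n^2+n^{k-1}\log^{2k+2}n)$, which is the stated bound for $k\ge3$. □

## 5 Conclusions

For a Cartesian scenario set with weights at most a fixed $k\ge3$, the min-max regret independent-set problem on interval graphs can be solved in time $n^{k-1}$ up to logarithmic factors. Under SETH, this exponent cannot be lowered, even for intervals of equal length with all lower weights zero. On unit interval graphs, the same construction excludes a pseudo-polynomial algorithm and an FPTAS unless P = NP, and an algorithm that is fixed-parameter tractable in $k$ unless FPT = W[1]. On chordal graphs, weights 0 and 1 already make the problem NP-hard.

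## References

[1] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics*, 138:289–301, 2004.

[2] J.L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

[3] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars. *Computational Geometry: Algorithms and Applications*. Springer, third edition, 2008.

[4] R.G. Downey and M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[5] B. Escoffier, J. Monnot, and O. Spanjaard. Some tractable instances of interval data minmax regret problems: bounded distance from triviality. Cahier du LAMSADE 265, 2007.

[6] H.N. Gabow, J.L. Bentley, and R.E. Tarjan. Scaling and related techniques for geometry problems. In *16th ACM Symposium on Theory of Computing*, pages 135–143, 1984.

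[7] M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W.H. Freeman and Co., 1979.

[8] P. Hell, S. Klein, L.T. Nogueira, and F. Protti. Partitioning chordal graphs into independent sets and cliques. *Discrete Applied Mathematics*, 141:185–194, 2004.

[9] H.P. Hoang, S. Lendl, and L. Wulf. Assistance and interdiction problems on interval graphs. arXiv:2107.14550, 2021.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[11] A. Kasperski and P. Zieliński. Complexity of the robust weighted independent set problems on interval graphs. *Optimization Letters*, 9:427–436, 2015. arXiv:1405.5376.

[12] A. Kasperski and P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

[13] F. Lucke and F. Mann. Reducing graph parameters by contractions and deletions. arXiv:2210.10503, 2022.

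[14] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *21st ACM-SIAM Symposium on Discrete Algorithms*, pages 1065–1075, 2010.

[15] A. Saha, M. Pal, and T.K. Pal. Selection of programme slots of television channels for giving advertisement: A graph theoretic approach. *Information Sciences*, 177:2480–2492, 2007.

[16] F. Talla Nobibon and R. Leus. Robust maximum weighted independent-set problems on interval graphs. *Optimization Letters*, 8:227–235, 2014.
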